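# CHAINS OF INFINITE ORDER WITH NON-SUMMABLE DEPENDENCE: TRANSPORT INEQUALITIES, RATES, AND AN APPLICATION TO LEARNING THEORY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Our object is to determine how completely, and how fast, a chain of infinite order forgets its initial history. Lamperti and Suppes [15] proved convergence of the higher transition probabilities when a distinguished state keeps recurring and the influence of whatever precedes its last $m$ occurrences is summable in $m$. From this they deduced ergodic theorems for linear learning models. (Their positivity condition was amended in [16], following an example of Iosifescu.) We shall draw a much stronger conclusion from weaker hypotheses.

Suppose that, from any history, the chain is in a set of *marked* states after a fixed delay with probability at least $\delta$. Let $c_m$ be the largest Chernoff distance between the laws of the next state after two histories which agree back through $m$ marked states. Assume that

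$$\liminf_{n\to\infty}\frac{c_1+\dots+c_n}{\log n}<\delta .$$

An overlap condition is then necessary and sufficient for uniform convergence (Theorem 2.1). Our main result, Theorem 2.2, says that when this condition holds, whole paths merge. Chains with any two histories can be coupled to differ in only $o(n)$ of their first $n$ places, even after each law is altered by relative entropy $o(n)$. With finitely many states, the limiting process is therefore Bernoulli.

If in addition $\limsup mc_m<\delta$, both theorems hold with polynomial rates, and Lipschitz functions of the path are exponentially concentrated. The transition probabilities may vanish and need not be continuous. For $\delta<1$ the constant $\delta$ cannot be improved.

Theorem 2.3 treats the case in which one state has probability at least $\delta$ at every step and dependence is measured in total variation. There we find the best bound for every $n$, and a necessary and sufficient series test to replace summability. Sections 3 and 4 apply the theory to learning models whose reinforcement schedule may depend on the whole past.

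The subject goes back to Doeblin and Fortet [8], Harris [12] and Berbee [1]. For strictly positive continuous probabilities on finitely many states, let $r_m$ be the $m$-th variation of their logarithm. Johansson and Öberg [13] proved uniqueness of the stationary law when $\sum r_m^2<\infty$, and the exponent 2 cannot be raised [3]. Polynomial rates were obtained in [10] for $r_m=O(m^{-1/2-\epsilon})$.

The closest results to ours are those of [14] and [2]. Johansson, Öberg and Pollicott [14] proved convergence and the Bernoulli property for $r_m=o(m^{-1/2})$, and asked what happens at $r_m=c/\sqrt m$. Berger, Conache, Johansson and Öberg [2] proved uniqueness for $c<2$. They conjectured that 2 is critical, and noted that their method does not give the Bernoulli property. Corollary 2 below gives the Bernoulli property, polynomial convergence and concentration for every $c<2\sqrt2$. Non-uniform conditions of other kinds, which we do not subsume, are treated in [7], [9] and [11].

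Several of our tools are borrowed. The distance is Chernoff's [6], and the idea of repeating attempts at agreement whose mean length is infinite runs through [1], [12], [14] and [2]. Lemma 2.3 resembles the filling scheme of [20]. The blockwise use of relative entropy, and the passage from transport to concentration, follow Marton [17]. Theorem 2.3 adapts the coupling of [4] and the renewal example found, for instance, in [5].

We do not determine the critical constant for strictly positive probabilities, since our counterexample has zeros. Nor do we claim that the exponents in our rates are optimal.

## 2. Chains of Infinite Order.

Let $I$ be a finite or denumerable set of states. Let $X$ be a set of *histories*, in which $i+x$ denotes the history $x$ followed by the state $i$. For example, $X$ may consist of all finite, or all infinite, sequences of states. Words are written with the latest state first, and $w+x$ has the obvious meaning. For each $x$ we are given a probability vector $p(x)=(p_i(x))_{i\in I}$, the law of the next state.

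Write $P_x$ for the law of the chain $X_1,X_2,\dots$ with history $x$. Write $P_x^n$ for the law of its first $n$ states, and $p^{(n)}(x)$ for the law of $X_n$. Total variation distance is denoted by $\|\cdot\|$, with values in $[0,1]$, and relative entropy by $H(\cdot\,|\,\cdot)$. For laws $P,Q$ on $I^n$, let $W(P,Q)$ be the least expected number of places at which two words with these laws differ.

Fix a set $J\subset I$ of marked states, and let $\nu(w)$ count the marked entries of $w$. We say that $x$ and $y$ *share $m$ marks* if $x=w+x'$ and $y=w+y'$ with $\nu(w)\ge m$. Put

$$c(p,q)=1-\inf_{0<\alpha<1}\sum_i p_i^\alpha q_i^{1-\alpha},\qquad c_m=\sup c\big(p(x),p(y)\big),$$

the supremum being over all $x,y$ which share $m$ marks. We have

$$c(p,q)\le\|p-q\|,\qquad c(p,q)\le r^2/8\quad\text{if all } |\log(p_i/q_i)|\le r. \tag{2.1}$$

The first bound holds because $p_i^\alpha q_i^{1-\alpha}\ge\min(p_i,q_i)$. For the second, $\log\sum p_i^\alpha q_i^{1-\alpha}$ vanishes at $\alpha=0,1$ and has second derivative at most $r^2$.

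If $x,y$ share $m$ marks, the Hellinger affinity of $P_x^k$ and $P_y^k$ is at least $(1-c_m)^k$. Hence

$$\|P_x^k-P_y^k\|\le\sqrt{2kc_m}. \tag{2.2}$$

We shall use the following conditions.

**(A)** For some $n_0$ and $\delta>0$, $\ P_x(X_{n_0}\in J)\ge\delta$ for every $x$.

**(B)** $\liminf_n (\log n)^{-1}\sum_{m=1}^n c_m<\delta$.

**(B′)** $\limsup_m mc_m<\delta$.

**(C)** For each $m$ there are $\ell\le n_1$ and $\eta_0>0$ such that, for all $x,y$,

$$\sum_{v\in I^\ell,\ \nu(v)\ge m}\min\big(P_x(E_v),P_y(E_v)\big)\ge\eta_0 .$$

Here $E_v$ is the event that the last $\ell$ of the first $n_1$ states form $v$.

Condition (B′) implies (B), and (B) implies $c_m\downarrow0$. If $J=I$, condition (A) holds automatically with $\delta=1$. The hypotheses of [15], as amended in [16], imply (A), (B′) and (C) with $J=\{j_0\}$, by (2.1).

For $\delta'<\delta$, condition (A) gives constants $C_0,\lambda>0$ such that

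$$e_k:=\sup_xP_x\big(\nu(X_k,\dots,X_1)<\delta'k\big)\le C_0e^{-\lambda k}. \tag{2.3}$$

Indeed, along each residue class of times modulo $n_0$, a mark has conditional probability at least $\delta$, and the Azuma–Hoeffding inequality applies to each class.

Our first lemma supplies a substitute for $\min(a,b)$ which loses little in one transition.

**Lemma 2.1.** *For every $\kappa>1$ there are $L\ge1$ and a function $\Phi$ on $[0,\infty)^2$, homogeneous of degree one and with $\Phi(1,1)=1$, such that:*

(i) $\min(a,b)\le\Phi(a,b)\le L\min(a,b)$;

(ii) $\Phi(a,b)=\Phi\big(\min(a,Lb),\min(b,La)\big)$;

(iii) $\sum_i\Phi(ap_i,bq_i)\ge(1-\kappa c(p,q))\,\Phi(a,b)$ *for all probability vectors $p,q$.*

*Proof.* Let $\beta=1-1/\kappa$, $T=(2/\beta)\log(2/\beta)$, $K=2e^T/\beta$ and $L=e^K$. Put $\Phi=0$ if $ab=0$, and otherwise

$$\Phi(a,b)=\min_{0\le s\le1}a^sb^{1-s}e^{K(s-1/2)^2}.$$

Property (i) is clear. If $a\ge Lb$ the minimum is at $s=0$ and does not involve $a$. By symmetry this gives (ii).

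For (iii), let $a,b>0$, and let $\alpha$ minimize $g(s)=s\log(a/b)+K(s-\frac12)^2$ on $[0,1]$. Then $g(s)\ge g(\alpha)+K(s-\alpha)^2$ on that interval. So for $u,v>0$ and $\xi=\log(u/v)$,

$$\Phi(au,bv)\ge\Phi(a,b)\,\psi(u,v),\qquad \psi(u,v)=u^\alpha v^{1-\alpha}e^{-\xi^2/4K}.$$

Put $\psi=0$ if $uv=0$. Let $B_s=su+(1-s)v-u^sv^{1-s}$ and $\alpha'=(1-\beta)\alpha+\beta/2$. We claim that

$$(1-\beta)\big[\alpha u+(1-\alpha)v-\psi(u,v)\big]\le B_{\alpha'}. \tag{2.4}$$

If $uv=0$ or $|\xi|\ge T$, then

$$u^{\alpha'}v^{1-\alpha'}\le e^{-\beta T/2}\max(u,v)\le\beta(u+v)/2,$$

and (2.4) follows. If $|\xi|<T$, then $B_{1/2}\ge e^{-T}\max(u,v)\,\xi^2/8$. The bracket in (2.4) is therefore at most

$$B_\alpha+\max(u,v)\,\xi^2/4K\le B_\alpha+\beta B_{1/2}.$$

Since $B_s$ is concave in $s$, we have $(1-\beta)B_\alpha+\beta B_{1/2}\le B_{\alpha'}$, and (2.4) again follows.

Summing (2.4) with $(u,v)=(p_i,q_i)$ gives $1-\sum_i\psi(p_i,q_i)\le\kappa c(p,q)$. This proves (iii).

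A *weight for $x$* is a function $a$ on words with

$$a(\emptyset)=1,\qquad 0\le a(i+w)\le a(w)\,p_i(w+x).$$

It represents the probability of executing $w$ without having been stopped. In particular $a\le P_x^k$ on $I^k$. The next lemma describes a single attempt to make two chains agree.

**Lemma 2.2.** *Assume* (A), (B) *and* (C). *There are constants $0<\gamma<1$, $L_1\ge1$, $n_1$, and a positive nonincreasing sequence $G_k$ with $G_0=1$ and $G_1\ge\frac12$, having the following properties.*

(i) *The set $\mathcal N$ of those $n$ for which $k^\gamma G_k\le n^\gamma G_n$ for all $1\le k\le n$ is infinite. Under* (B′) *it contains all large $n$.*

(ii) *For any $x,y$ there are weights $a$ for $x$ and $b$ for $y$, each of mass at most $L_1G_k$ on $I^k$ for every $k$. Moreover, for each $k\ge n_1$ there is a measure on $I^k\times I^k$ of mass at least $G_k/L_1$, with marginals at most $a$ and $b$, carried by pairs which agree except in their $n_1$ earliest entries.*

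*Proof.* Choose $\tau<\delta$ exceeding the lower limit in (B), or the upper limit in (B′) if that is assumed. Then choose $\delta'<\delta$, $\kappa>1$ and $\gamma$ with $\kappa^2\tau/\delta'<\gamma<1$. Take $\Phi,L$ from Lemma 2.1 and $C_0,\lambda$ from (2.3).

Choose $m_0$ so large that $\kappa c_{m_0}\le\frac12$, that $\kappa^2c_{m_0}\le\lambda/2$, and that $1-d\ge e^{-\kappa d}$ for $0\le d\le\kappa c_{m_0}$. Choose $k_0\ge1$ with $LC_0\sum_{j\ge k_0}e^{-\lambda j/2}\le\frac12$. Define

$$m(k)=\begin{cases}m_0,&k<k_0,\\ \max(m_0,\lceil\delta'k\rceil),&k\ge k_0,\end{cases}\qquad d_k=\kappa c_{m(k)},\qquad G_k=\prod_{j<k}(1-d_j).$$

Then $G_k\ge e^{-\lambda k/2}$. Since $c_m$ is nonincreasing, we also have

$$-\log G_k\le\kappa^2k_0+\frac{\kappa^2}{\delta'}\sum_{m=1}^kc_m .$$

Hence $k^\gamma G_k$ is unbounded, and $\mathcal N$ is infinite. Under (B′), $d_k\le\kappa\tau/(\delta'k)$ for large $k$, so $k^\gamma G_k$ is also eventually nondecreasing. This proves (i).

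Define $F_0=1$ and

$$F_{k+1}=(1-d_k)F_k-Le_{k+1}\mathbf 1_{\{k+1\ge k_0\}}.$$

Then $F_k/G_k=1-L\sum_{k_0\le j\le k}e_j/G_j$, which lies in $[\frac12,1]$.

Suppose first that $x',y'$ share $m_0$ marks. We construct weights $a',b'$ for them such that

$$a'\le Lb',\qquad b'\le La',\qquad \sum_{w\in I^k}\Phi\big(a'(w),b'(w)\big)=F_k, \tag{2.5}$$

and such that, for $k\ge k_0$, both vanish on words of length $k$ with $\nu(w)<\delta'k$. Given the weights on $I^k$, we proceed as follows.

1. Extend them to $I^{k+1}$ by multiplying by $p_i(w+x')$ and $p_i(w+y')$ respectively. On their support these histories share $m(k)$ marks. By Lemma 2.1(iii) the new sum of $\Phi$ is at least $(1-d_k)F_k$.
2. If $k+1\ge k_0$, set both weights to zero where $\nu<\delta'(k+1)$. By Lemma 2.1(i) this costs at most $Le_{k+1}$.
3. Truncate the weights as in Lemma 2.1(ii), which costs nothing.
4. Multiply both by a common factor, at most 1, so that the sum is exactly $F_{k+1}$.

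By (2.5) and Lemma 2.1(i), each weight has mass at most $LF_k$ on $I^k$, while $\min(a',b')$ has mass at least $F_k/L$.

Now let $x,y$ be arbitrary, and take $n_1,\eta_0$ from (C) with $m=m_0$. There is a measure $\Lambda$ on pairs $(z,z')$ of words of length $n_1$, of mass $\eta_0$ and with marginals at most $P_x^{n_1}$ and $P_y^{n_1}$, such that $z+x$ and $z'+y$ always share $m_0$ marks. Let $a'_{zz'},b'_{zz'}$ be the weights just constructed for these two histories.

Put $a=P_x^k$ and $b=P_y^k$ on $I^k$ for $k<n_1$, and

$$a(w+z)=\sum_{z'}\Lambda(z,z')a'_{zz'}(w),\qquad b(w+z')=\sum_z\Lambda(z,z')b'_{zz'}(w).$$

Give the pair $(w+z,\,w+z')$ the mass $\Lambda(z,z')\min(a'_{zz'}(w),b'_{zz'}(w))$. Since $G_{k+1}\ge G_k/2$, assertion (ii) holds with $L_1=\max(2^{n_1}L,\,2L/\eta_0)$.

We next make many attempts, each with a small mass. Before each one, the paths already executed are coupled afresh.

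**Lemma 2.3.** *Assume* (A), (B) *and* (C). *There is $0<\eta\le\frac1{10}$ with the following property. For all large $n\in\mathcal N$ and all $x,y$, there is a measure $\Gamma$ on $I^n\times I^n$ of mass $\eta$, with marginals at most $P_x^n$ and $P_y^n$, carried by pairs which agree in their $\lfloor n/2\rfloor$ latest entries. The integral of the number of disagreements under $\Gamma$ is at most*

$$\eta\,\big(n_1+\sup W(P,Q)\big), \tag{2.6}$$

*the supremum being over $t\le n/4$ and laws $P\le2P_x^t$, $Q\le2P_y^t$.*

*Proof.* For $n\in\mathcal N$ we have $G_k\le(n/k)^\gamma G_n$ for $1\le k\le n$, and $nG_n\ge\frac12$. Hence

$$\sum_{k=0}^nG_k\le L_2\,nG_n,\qquad L_2=2+(1-\gamma)^{-1}.$$

Put $\mu=(2L_1L_2\,nG_n)^{-1}$. For $0\le t<\lfloor n/4\rfloor$ we construct functions $A_t,B_t$ on words of length at least $t$. Each will have mass at most $\mu L_1G_k$ on $I^{t+k}$, and we shall maintain the inequalities

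$$\sum_{s\le t}A_s\le P_x^j,\qquad\sum_{s\le t}B_s\le P_y^j\qquad\text{on } I^j,\ j\ge t. \tag{2.7}$$

Suppose this has been done for $s<t$. On $I^t$, the measures $P_x^t-\sum_{s<t}A_s$ and $P_y^t-\sum_{s<t}B_s$ are nonnegative. Each has mass at least

$$1-\mu L_1\sum_{k=1}^nG_k\ge\tfrac12+\mu .$$

Normalize them to laws $P_t\le2P_x^t$ and $Q_t\le2P_y^t$, and let $\Pi_t$ be a coupling attaining $W(P_t,Q_t)$. Let $a_{uv},b_{uv}$ be the weights of Lemma 2.2 for the histories $u+x$ and $v+y$. Put

$$A_t(w+u)=\mu\sum_v\Pi_t(u,v)a_{uv}(w),\qquad B_t(w+v)=\mu\sum_u\Pi_t(u,v)b_{uv}(w).$$

On $I^t$ these equal $\mu P_t$ and $\mu Q_t$, so (2.7) holds for $j=t$. It persists for $j>t$ by the defining inequality of a weight.

For each $t,u,v$, take the measure of Lemma 2.2(ii) with $k=n-t$, and scale it down to mass exactly $G_n/L_1$. Regard its words as continuations of $u$ and $v$, multiply by $\mu\Pi_t(u,v)$, and sum over $t,u,v$.

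By (2.7) the resulting measure has marginals at most $P_x^n$ and $P_y^n$. For $n\ge20$ its mass is

$$\lfloor n/4\rfloor\,\mu G_n/L_1\ \ge\ \eta:=(10L_1^2L_2)^{-1}.$$

Scale it down to mass $\eta$. In the part belonging to $t$, the first $t$ states have joint law $\Pi_t$, and there is no disagreement after time $t+n_1$. Both assertions follow when $n\ge4n_1$.

We are now ready for the convergence theorem.

**Theorem 2.1.** *Assume* (A) *and* (B). *Then* (C) *is necessary and sufficient for the following: for every $\ell$, the law of $(X_{n+1},\dots,X_{n+\ell})$ under $P_x$ converges in total variation, uniformly in $x$, to a limit independent of $x$. These limits define a stationary law $\pi$.*

*Under* (A), (B′) *and* (C), *the distance to the limit is at most $2\sqrt{\ell+1}\;n^{-\zeta}$, where $\zeta>0$ does not depend on $\ell$, $n$ or $x$.*

*Proof.* Fix $\ell$. Let $\Delta_n$ be the supremum over $x,y$ of the distance between the two laws in question. Let $\Delta_n^M$ be the same supremum over pairs sharing $M$ marks.

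The law at time $n+h$ is a mixture of laws at time $n$. Thus $\Delta_n$ is nonincreasing, and the asserted convergence is equivalent to $\Delta_n\to0$. When it holds, the distance to the limit is at most $\Delta_n$, and the limits are consistent and shift invariant.

Suppose that convergence holds. Given $m$, choose $\ell\ge m/\delta'$ with $e_\ell\le\frac14$, and then $n$ with $\Delta_n\le\frac14$. This gives (C) with $n_1=n+\ell$ and $\eta_0=\frac12$.

Conversely, assume (C). Take a large $t\in\mathcal N$, and put $M=\lceil\delta'\lfloor t/2\rfloor\rceil$. By Lemma 2.3 and (2.3), the first $t$ states of two chains can be coupled so that, with probability at least $\eta/2$, the resulting histories share $M$ marks. Therefore

$$\Delta_{t+n}\le(1-\eta/2)\Delta_n+(\eta/2)\Delta_n^M. \tag{2.8}$$

By (2.2), $\Delta_n^M\le\sqrt{2(n+\ell)c_M}$. Letting first $t$ and then $n$ tend to infinity, we obtain $\lim\Delta_n\le(1-\eta/2)\lim\Delta_n$. The limit is thus zero.

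Now assume (B′), so that $c_M=O(1/M)$ and every large $t$ is allowed. Fix $q$ so large that, for all $r\ge0$, the value $t=(2^q-1)2^r$ is allowed in (2.8) and gives $7\sqrt{2^{r+1}c_M}\le\frac12$. Choose $0<\zeta\le\frac14$ with $2^{-\zeta q}\ge1-\eta/4$. We prove by induction that

$$\Delta_{2^r}\le\sqrt{\ell+1}\;2^{-\zeta r}. \tag{2.9}$$

For $r<q$ the right side exceeds 1. Suppose (2.9) holds up to $r$. A maximal coupling of the first $j$ states, together with (2.2), gives

$$\Delta_{2j}^M\le\Delta_j^M+\sqrt{2jc_M}\,\Delta_j .$$

Summing over $j=1,2,4,\dots,2^{r-1}$,

$$\Delta_{2^r}^M\le\sqrt{2c_M(\ell+1)}\,\Big(1+\sum_{i<r}2^{i(1/2-\zeta)}\Big)\le7\sqrt{2^{r+1}c_M}\;\sqrt{\ell+1}\;2^{-\zeta r}.$$

Then (2.8) yields $\Delta_{2^{r+q}}\le(1-\eta/4)\sqrt{\ell+1}\,2^{-\zeta r}$, which gives (2.9) for $r+q$. The monotonicity of $\Delta_n$ completes the proof.

*Remark.* Assume (A), (B) and (C). Let $f$ be a bounded function on $X$ whose oscillation over histories sharing $m$ marks tends to zero. Then the mean of $f$ at the history reached at time $n$ converges, uniformly in $x$, to a constant. Indeed, by (2.3), $f$ can be approximated in mean, uniformly, by a function of the last $\ell$ states. By (2.2) this applies to products of powers of the $p_i$, which are the moments studied in [15].

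We turn to entire paths. With $\eta$ as in Lemma 2.3, put $A_0=\eta^2/16$ and

$$D_n=\sup\big\{W(P,Q):\ H(P|P_x^n)+H(Q|P_y^n)\le A_0\ \text{ for some } x,y\big\}.$$

Extending $P$ and $Q$ by one transition of the chain does not change their entropies, so $D_n$ is nondecreasing.

**Lemma 2.4.** *If $H(P|P_x^n)+H(Q|P_y^n)\le A$, then for every integer $h\ge1$,*

$$W(P,Q)\le\Big(\frac nh+1+\frac{2A}{A_0}\Big)D_h. \tag{2.10}$$

*Proof.* First let $n\le h$. We claim that $W(P,Q)\le(1+2A/A_0)D_h$. This is clear if $A\le A_0$. Otherwise put $s=A_0/A$ and

$$P'=sP+(1-s)P_x^n,\qquad Q'=sQ+(1-s)P_y^n .$$

By convexity, the entropies of $P'$ and $Q'$ total at most $A_0$. By Kantorovich duality, $W(P,Q)$ is a norm of $P-Q$. Since

$$s(P-Q)=(P'-Q')-(1-s)(P_x^n-P_y^n),$$

we obtain $W(P,Q)\le2D_h/s$, which proves the claim.

For general $n$, divide time into at most $n/h+1$ blocks of length at most $h$, and couple the blocks one after another. Given the words $u,v$ already executed, couple optimally the conditional laws of the next block under $P$ and $Q$. Apply the claim with the histories $u+x$ and $v+y$. By the chain rule, the expected conditional entropies of all the blocks total at most $A$. This gives (2.10).

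**Theorem 2.2.** *Assume* (A), (B) *and* (C). *There is a function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that for all $n,x,y$ and all laws $P,Q$ on $I^n$,*

$$\frac{W(P,Q)}n\le\omega\!\left(\frac{1+H(P|P_x^n)+H(Q|P_y^n)}n\right). \tag{2.11}$$

*If* (B′) *also holds, one may take $\omega(t)=Ct^{\zeta}$ for some $C,\zeta>0$. In particular, $W(P_x^n,P_y^n)\le Cn^{1-\zeta}$ in that case.*

*Proof.* Let $n\in\mathcal N$ be large, and let $P,Q$ have entropies totalling at most $A_0$. Pinsker's inequality gives

$$\|P-P_x^n\|+\|Q-P_y^n\|\le\sqrt{A_0}=\eta/4 .$$

Take $\Gamma$ from Lemma 2.3, and on its support put

$$\Gamma'(u,v)=\Gamma(u,v)\,\min\Big(1,\frac{P(u)}{P_x^n(u)}\Big)\min\Big(1,\frac{Q(v)}{P_y^n(v)}\Big).$$

Then $\Gamma'\le\Gamma$, the marginals of $\Gamma'$ are at most $P$ and $Q$, and its mass $\eta'$ lies between $3\eta/4$ and $\eta$.

Subtract these marginals from $P$ and $Q$, and normalize the remainders to laws $\tilde P,\tilde Q$. For any mixture $P=(1-\eta')\tilde P+\eta'\hat P$ and any law $R$,

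$$(1-\eta')H(\tilde P|R)\le H(P|R)+\log2 .$$

Hence the entropies of $\tilde P,\tilde Q$ total at most 2. The same is true of the laws occurring in (2.6), since their densities are at most 2.

Couple $P$ and $Q$ by $\Gamma'$ together with an optimal coupling of the remainders. Put $B=1+4/A_0$. By (2.6) and Lemma 2.4,

$$W(P,Q)\le\eta n_1+\eta\Big(\frac n{4h}+B\Big)D_h+\Big(1-\frac{3\eta}4\Big)\Big(\frac nh+B\Big)D_h .$$

Thus, for all large $n\in\mathcal N$ and every $h$,

$$D_n\le n_1+\Big[\Big(1-\frac\eta2\Big)\frac nh+2B\Big]D_h. \tag{2.12}$$

Lemma 2.4 gives $D_n\le(n/h+3)D_h$, so $D=\lim D_n/n$ exists. Divide (2.12) by $n$, let $n\to\infty$ in $\mathcal N$, and then let $h\to\infty$. We find $D\le(1-\eta/2)D$, so $D=0$.

Under (B′), fix an integer $K\ge8B/\eta$. For all large $h$, (2.12) gives

$$D_{Kh}\le n_1+(1-\eta/4)KD_h .$$

Define $\zeta\in(0,1)$ by $K^{1-\zeta}=(1-\eta/4)K$. Iteration and monotonicity show that $D_h=O(h^{1-\zeta})$.

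Finally, let $t$ be the argument of $\omega$ in (2.11). If $t>1$, use $W\le n$. If $t\le1$, apply Lemma 2.4 with $h=\lceil1/t\rceil\le2/t$. This gives

$$W(P,Q)/n\le(2+4/A_0)\,D_h/h,$$

and both assertions follow.

**Corollary 1.** *Assume* (A), (B) *and* (C).

(i) *If $I$ is finite, the stationary process $\pi$ is isomorphic to a Bernoulli shift.*

(ii) *Assume also* (B′). *Let $f$ on $I^n$ change by at most 1 when one entry is changed. Then, for all $x$ and $t>0$,*

$$P_x\big(|f-E_xf|\ge tn\big)\le2\exp\big(1-n(t/C)^{1/\zeta}\big).$$

*Proof.* Under $\pi$, the law of the next $n$ states is a limit of mixtures of the laws $P_z^n$. The same holds after conditioning on any finite past of positive probability. By convexity these two laws are within $W$-distance $D_n=o(n)$, uniformly in the past. So $\pi$ is very weak Bernoulli. By Ornstein's theorem [19], a finite-state process with that property is isomorphic to a Bernoulli shift.

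For (ii), suppose $E=\{f\ge E_xf+tn\}$ has positive probability. Let $P$ be $P_x^n$ conditioned on $E$, and let $Q=P_x^n$. Then $W(P,Q)\ge tn$ and $H(P|P_x^n)=-\log P_x(E)$. Apply (2.11), and repeat the argument with $-f$.

**Corollary 2.** *Let $I$ be finite, and let the $p_i$ be strictly positive continuous functions of the infinite past. Let $r_m$ be the largest change in any $\log p_i$ between pasts whose latest $m$ states agree. If*

$$\limsup\sqrt m\,r_m<2\sqrt2,$$

*then the stationary law is unique and Bernoulli, and the polynomial estimates of Theorems 2.1 and 2.2 and Corollary 1 hold.*

*Proof.* Take $J=I$ and $\delta=1$. Condition (B′) follows from (2.1), and (C) from $\inf p_i>0$. A stationary law exists by compactness. Any such law is a mixture of the $P_x$, so it equals $\pi$ by Theorem 2.1.

When dependence is measured in total variation, an exact answer is possible. Let $0<\delta<1$ and $1-\delta\ge\epsilon_0\ge\epsilon_1\ge\dots\ge0$, with $\epsilon_0>0$. Consider a Markov chain $S_n$ on the nonnegative integers with $S_0=0$. From $m$ it moves to $m+1$ with probability $\delta$, *falls* to 0 with probability $\epsilon_m$, and otherwise stays. Let $u_n$ be the probability of a fall at step $n$.

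**Theorem 2.3.** *Consider all chains having a state $j_0$ such that $p_{j_0}(x)\ge\delta$ for every $x$, and $\|p(x)-p(y)\|\le\epsilon_m$ whenever $x,y$ share $m$ occurrences of $j_0$. For each of them,*

$$\|p^{(n)}(x)-p^{(n)}(y)\|\le u_n,\qquad W(P_x^n,P_y^n)\le u_1+\dots+u_n .$$

*One three-state chain, with one pair $x,y$, gives equality in both for all $n$. Every chain of the class has the convergence property of Theorem 2.1 if and only if*

$$\sum_{n=0}^\infty\ \prod_{m=0}^n\frac{\delta}{\delta+\epsilon_m}=\infty. \tag{2.13}$$

*Proof.* Couple two chains maximally at each step. Let $N$ be the number of occurrences of $j_0$ since their latest disagreement, or since the start if there has been none. Using a uniform variable $U$, arrange that both move to $j_0$ when $U\le\delta$, and that they disagree only when $U>1-\epsilon_N$.

Use the same $U$ to make $S$ rise when $U\le\delta$ and fall when $U>1-\epsilon_S$. By induction $N\ge S$, and every disagreement is a fall. This proves the bounds.

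For the example, take the states $j_0,1,2$, with finite sequences as histories. Put $p_{j_0}=\delta$. Put $p_2(x)=\epsilon_m$ if $x$ contains a 2 and has exactly $m$ occurrences of $j_0$ since the latest one, and $p_2(x)=0$ if it contains no 2. State 1 takes the remaining probability.

If a shared word contains a 2, the two transition laws coincide. If it contains no 2 and has at least $m$ occurrences of $j_0$, both values of $p_2$ lie in $[0,\epsilon_m]$. So this chain belongs to the class. From the history $(2)$, the occurrences of 2 are distributed as the falls of $S$. From the empty history there are none. This gives equality.

The falls form an aperiodic renewal sequence, possibly terminating. Their mean spacing is $\delta^{-1}$ times the series (2.13). By the renewal theorem, $u_n\to0$ exactly when that series diverges. Since $\Delta_n\le u_{n+1}+\dots+u_{n+\ell}$, the last assertion follows.

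*Remarks.* The example satisfies (A) and (C), and has $c_m\le\epsilon_m$. If $\epsilon_m=\delta(1+2/\log m)/m$ for large $m$, the series (2.13) converges, and the conclusions of both Theorems 2.1 and 2.2 fail. So the strict inequality in (B) or (B′) cannot be replaced by a weak one.

If instead $\epsilon_m=\kappa/m$ for large $m$, with $0<\kappa<\delta$, then (B′) holds. The time $T$ of the first fall satisfies $P(T>t)=O(t^{-\kappa/\delta})$. Indeed, apart from an exponentially unlikely event, $T>t$ requires $S$ to reach $\delta t/2$ before falling. Wald's identity gives

$$1+u_1+\dots+u_n\ge n/E\min(T,n)\ge\text{const}\cdot n^{\kappa/\delta}.$$

Thus a power law is the correct form for Theorem 2.2, and its exponent cannot be bounded below independently of the chain.

## 3. Definition of Linear Learning Models.

We treat one subject and several subjects together. On each trial, each of $s$ subjects makes one of finitely many responses and then receives one of finitely many reinforcements. The outcome of the trial is a pair $i=(j,k)$, where $j=(j^1,\dots,j^s)$ lists the responses and $k=(k^1,\dots,k^s)$ the reinforcements.

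A history is a finite sequence of outcomes together with initial data. These include the initial response probabilities. Let $R^g(x)$ be the vector of response probabilities of subject $g$ after the history $x$. As in [15], there are two axioms.

**Axiom L.** *If subject $g$ receives reinforcement $e$ in the outcome $i$, then*

$$R^g(i+x)=(1-\theta^g_e)R^g(x)+\theta^g_e\lambda^g_e,$$

*where $0\le\theta^g_e\le1$ and $\lambda^g_e$ is a probability vector.*

**Axiom I.** *Given the history, the responses of the subjects are independent.*

The *schedule* is a family of probabilities $q(k\mid j,x)$ for the reinforcements, and it may depend on the whole of $x$. The outcomes then form a chain of infinite order with

$$p_{(j,k)}(x)=q(k\mid j,x)\prod_gR^g_{j^g}(x).$$

Call an outcome *effective* if $\theta^g_{k^g}>0$ for every $g$. We choose a set $J$ of effective outcomes to be marked, and put

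$$\sigma_m=\sup c\big(q(\cdot\mid j,x),\,q(\cdot\mid j,y)\big),$$

the supremum being over all $j$ and all $x,y$ sharing $m$ marks. For the schedules of finite past dependence considered in [15], $\sigma_m=0$ for large $m$. Norman [18] gives a general theory of learning models with distance-diminishing operators and simple contingent reinforcement.

## 4. Asymptotic Theorems for Learning Models.

**Theorem 4.1.** *Suppose that a linear model satisfies* (A), *and that*

$$\liminf_n(\log n)^{-1}\sum_{m=1}^n\sigma_m<\delta .$$

*Then the joint laws of successive outcomes converge, uniformly in the history and to limits independent of it, if and only if* (C) *holds.*

*In that case all mixed moments of the response probabilities converge to limits independent of the initial data, inequality (2.11) holds, and the limiting process of outcomes is Bernoulli. If moreover $\limsup m\sigma_m<\delta$, the polynomial estimates of Theorems 2.1 and 2.2 and Corollary 1 hold.*

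*Proof.* Let $\theta_*$ be the smallest positive $\theta^g_e$. If $x,y$ share $m$ marks, Axiom L gives

$$\|R^g(x)-R^g(y)\|\le(1-\theta_*)^m .$$

The joint laws of the responses are therefore within $s(1-\theta_*)^m$ of each other. In the sum defining $c(p(x),p(y))$, sum first over $k$ and then over $j$. Using (2.1), we obtain

$$c_m\le\sigma_m+s(1-\theta_*)^m. \tag{4.1}$$

So (B) holds, and (B′) holds under the stronger hypothesis. The results of Section 2 now apply. The statement about moments follows from the remark after Theorem 2.1.

A simple condition ensures both (A) and (C).

**Corollary 3.** *Suppose that some reinforcement vector $k_*$ has $\theta^g_{k_*^g}>0$ for every $g$, and that $q(k_*\mid j,x)\ge\delta>0$ for all $j,x$. Mark the outcomes with reinforcement $k_*$. If $\limsup m\sigma_m<\delta$, all the conclusions of Theorem 4.1 hold.*

*Proof.* Condition (A) holds with $n_0=1$. For each $g$, choose a response $j_*^g$ to which $\lambda^g_{k_*^g}$ gives positive mass. After any trial with reinforcement $k_*$, the outcome $(j_*,k_*)$ has probability at least some $\rho>0$ independent of the history. Trials $2,\dots,m+1$ therefore all have this outcome with probability at least $\delta\rho^m$. This gives (C).

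For $\delta<1$ the constant in Corollary 3 is best possible. Take one subject, two responses, and three reinforcements $j_0,1,2$ with a common $\theta>0$. Let reinforcement 2 move the response probabilities toward the second response, and let the other two move them toward the first.

Generate the reinforcements, independently of the responses, by the example of Theorem 2.3, with $k_*=j_0$ and $\epsilon_m=\delta(1+2/\log m)/m$ for large $m$. Then $\limsup m\sigma_m\le\delta$. From a history without a 2, the probability of the second response tends to zero. From a history ending in 2, that probability on trial $n+1$ is at least $\theta u_n$, which has a positive limit.
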